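# Worst-Case Subpopulation Policy Evaluation under Expert-Specified Shifts Has Quasi-Polynomial Simulator Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh et al. (2022) proposed that a domain expert name the features that may shift, and that a policy be evaluated on the worst subpopulation differing only in those features. For Markov decision processes, they bound the shift at each step separately and assume finitely many states. We study the non-rectangular version, in which the subpopulation makes up a fraction $\alpha$ of whole trajectories of length $H$. We assume returns in $[0,1]$ and a simulator that can be restarted from visited histories.

We prove that the robust value can be estimated to error $\epsilon$ with $\exp(\mathrm{polylog}(H/\alpha\epsilon))$ simulator calls. The state space is arbitrary, and no smoothness or function approximation is needed. The bound cannot be made polynomial: for $\alpha=1/2$ and $\epsilon=1/H$, every algorithm needs $H^{\Omega(\log H)}$ calls. We also give an exact recursion for the robust value, a simulation lemma, and a certificate built from non-robust values. The exponent in the upper bound is large, so that result concerns complexity and is not yet a practical method.

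## 1 Introduction

Off-policy evaluation (OPE) asks how well a policy would perform before anyone deploys it. When the deployment site may differ from the training site, one reports the worst value over a set of possible environments. Large sets give uninformative answers. The ROPE framework of Singh et al. (2022) therefore lets an expert say which features can change.

In contextual bandits, the resulting guarantee is easy to interpret. It covers every subpopulation that makes up at least an $\alpha$ fraction of the patients and is selected on the named features.

This interpretation is lost in sequential problems, where ROPE bounds the likelihood ratio by $1/\alpha$ at every step. Suppose the named feature is a fair coin, and the policy fails only on one hidden sequence of $H$ tosses. Any half of the population fails with probability at most $2^{1-H}$. Yet the stepwise set with $\alpha=1/2$ reports certain failure. Detecting this takes $2^{\Omega(H)}$ samples, so the stepwise value is also intractable in general state spaces.

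The natural remedy is to apply the subpopulation bound to whole trajectories. The shifts at different times are then coupled. Singh et al. explicitly set aside such history-dependent sets, and they leave continuous state spaces to future work. Existing simulation techniques for multistage problems of this generality have costs exponential in $H$ or in a power of $1/\epsilon$.

In this work, we show that neither exponential dependence is needed. Our contributions are as follows.

- We estimate the trajectory-level robust value with quasi-polynomially many simulator calls, in any state space (Theorem 1).
- We prove that a quasi-polynomial number of calls is necessary for $\alpha=1/2$ at inverse-polynomial accuracy (Theorem 2). This cost is caused by the expert's constraint: without it, polynomially many rollouts suffice.
- We give one recursion that yields the robust value at every level $\alpha$. It shows that a fitted simulator need only be accurate on nominal trajectories (Propositions 1 and 2).
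- We give a valid lower bound that uses only non-robust values. At $\alpha=1/2$, it overstates the loss in value by at most a logarithmic factor (Proposition 3).

## 2 Related work

**Subpopulation Robustness.** Worst-case subpopulations defined by chosen covariates were studied by Duchi et al. (2023), Li et al. (2021) and Subbaswamy et al. (2021). Singh et al. (2022) brought them to OPE using robust dynamic programming (Iyengar, 2005). Methods for robust MDPs with large state spaces rely on additional structural assumptions (Tamar et al., 2014; Li et al., 2026).

**Coupled Uncertainty.** Mannor et al. (2012) limit the number of deviations from a nominal model. Chow et al. (2015) bound the product of the transition perturbations and obtain the conditional value at risk (CVaR) of the return. That is our set without the expert's constraint. Treating the running likelihood ratio as a state appears there and in Pflug and Pichler (2016). Our primal–dual pairs are bimartingales (Aumann and Hart, 1986), and our dual is a shortfall hedging problem (Föllmer and Leukert, 2000).

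**Nested Simulation.** Sparse sampling removes the dependence on the state space at a cost exponential in the horizon (Kearns et al., 2002). Multilevel methods treat other classes of nested expectations (Beck et al., 2020; Şen et al., 2026).

The closest works are Chen and Goldberg (2018), Zhang and Jaillet (2025) and Cetin et al. (2025). They run iterative methods lazily on a scenario tree, with one level of nesting per iteration. We borrow this implementation. Their iteration counts are polynomial in the inverse accuracy, whereas ours is polylogarithmic.

We also use martingale penalties (Rogers, 2002; Haugh and Kogan, 2004), flow decomposition with multiplicative prices (Garg and Könemann, 2007), and repeated reweighting to turn relative accuracy into high accuracy (Klein and Subramanian, 1997). Our lower bound composes lazy simulations, in the spirit of Gavinsky et al. (2019).

## 3 Preliminaries

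**Notation.** The state $s_t=(s_t^1,s_t^2)$ lies in a standard Borel space, and $s_t^1$ consists of the features named by the expert. We write a trajectory as $2H$ successive draws. At time $t$, an *A-step* draws $s^1_t$. A *B-step* then draws $s_t^2$, the action and the reward.

Let $P$ be the law of the trajectory under the target policy in the training environment. Expectations are under $P$ unless marked otherwise. The return $R\in[0,1]$ is a function of the trajectory. Our upper bounds do not use the Markov property.

**Simulator.** A *call* takes a history already produced, possibly the empty one, and returns an independent sample of the next draw under $P$. The return of a complete trajectory is observed.

**Martingales.** An *A-martingale* is a martingale that moves only at A-steps. A *B-martingale* moves only at B-steps. The subscript $n$ denotes the final value.

## 4 Our Framework

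### 4.1 Subpopulations of Trajectories

**Assumption 1 (Expert Input).** *The test law $Q$ has the same conditional distribution as $P$ at every B-step.*

For $\alpha\in(0,1]$, define
$$\mathcal U_\alpha=\{Q:\ Q\le P/\alpha,\ Q\text{ satisfies Assumption 1}\},\qquad \mathcal R_\alpha=\inf_{Q\in\mathcal U_\alpha}\mathbb E_Q[R].$$
For $H=1$, this is the bandit problem of Singh et al. For $H>1$, it differs from their stepwise set.

A law $Q$ belongs to $\mathcal U_\alpha$ exactly when $\alpha$ times its likelihood ratio process is a $[0,1]$-valued A-martingale $u$ with $u_0=\alpha$. Hence $\alpha\mathcal R_\alpha=\inf_u\mathbb E[u_nR]$.

Assign a distribution $\nu_h$ on $[0,1]$ to each history $h$, working backwards:

- At a complete trajectory, take the point mass at $R$.
- Before an A-step, average the *distribution functions* of the successors.
- Before a B-step, average the *quantile functions* of the successors.

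**Proposition 1 (Recursion).** *Let $q$ be the quantile function of $\nu$ at the empty history. Then $\mathcal R_\alpha=\frac1\alpha\int_0^\alpha q(y)\,dy$.*

**Proposition 2 (Simulation lemma).** *Let $\widehat P$ be another model, with robust value $\widehat{\mathcal R}_\alpha$. Write $h_i$ for the first $i$ draws. Then*
$$|\mathcal R_\alpha-\widehat{\mathcal R}_\alpha|\le\frac1\alpha\sum_{i<2H}\mathbb E\,\mathrm{TV}\big(P(\cdot\mid h_i),\widehat P(\cdot\mid h_i)\big).$$

The simulator can therefore be a model fitted to logged data. Its error is measured under the target policy's nominal distribution, as in non-robust OPE.

Let $\Pi g$ denote the sum, over A-steps, of the increments of the martingale $\mathbb E[g\mid h_i]$. Thus $\Pi$ is the orthogonal projection onto final values of A-martingales that start at zero.

**Proposition 3 (Certificate).** *Let $\mathcal C_\alpha$ be the mean of the lowest $\alpha$ fraction of $\mathbb E R+\Pi R$. Then $\mathcal C_\alpha\le\mathcal R_\alpha$. Moreover, with $\Delta=\mathbb ER-\mathcal R_{1/2}$,*
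$$\Delta\le \mathbb ER-\mathcal C_{1/2}\le e\Delta\ln(e/\Delta).$$

The certificate needs only non-robust conditional values, so polynomially many calls estimate it to inverse-polynomial accuracy. Appendix A proves the three propositions.

### 4.2 Estimating the Robust Value

**Theorem 1 (Quasi-polynomial evaluation).** *There are an absolute constant $C$ and an algorithm with the following guarantee. For any state space, any return in $[0,1]$, and any $\alpha,\epsilon\in(0,1]$, the algorithm estimates $\mathcal R_\alpha$ to within $\epsilon$ with probability at least $0.9$. Its number of simulator calls and arithmetic operations is at most*
$$\exp\Big(C\log_2^{C}\frac{2H}{\alpha\epsilon}\Big).$$

The algorithm maintains an A-martingale $u$ and a dual B-martingale $r$. Set
$$\phi(u,r)=u(R-r)+(r-R)_+ .$$
On $[0,1]^2$, this function is nonnegative, and it is convex and 1-Lipschitz in each argument. Since $u$ and $r$ never move together, their product is a martingale. Therefore
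$$\mathsf G(u,r):=\mathbb E\phi(u_n,r_n)=\mathbb E[u_nR]-\big(u_0r_0-\mathbb E(r_n-R)_+\big).\tag{1}$$
So $\mathsf G$ is a duality gap, and it bounds the suboptimality of $u$.

> **Algorithm 1: Robust OPE over trajectory subpopulations**
>
> 1. Generate a sampled scenario tree on demand.
> 2. For each $r_0$ in a fine grid, start from $u\equiv\alpha$ and $r\equiv r_0$.
> 3. Repeat polylogarithmically many times: improve $u$ and $r$ by Lemma 4, and return them to $[0,1]$ by Lemma 5.
> 4. Return the smallest estimate of $\mathbb E[u_n R]/\alpha$.

The difficulty lies in step 3, which must close a $1/\mathrm{polylog}$ fraction of the gap even when the gap is tiny. The proof in Appendix B has three parts.

First, a gradient method competes with corrections that stay within one small interval. Second, a correction of constant sign passes through only polylogarithmically many such intervals with high probability, because it is a positive martingale up to sign. Third, a general correction splits into pieces of constant sign, few of which are active together. Prices on the nodes let us search for all these pieces in parallel.

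### 4.3 A Lower Bound

**Theorem 2 (No polynomial algorithm).** *There is an absolute constant $c>0$ such that the following holds for $\epsilon\le c$ and $H\ge c^{-1}\log^2(1/\epsilon)$. Any algorithm that estimates $\mathcal R_{1/2}$ to within $\epsilon$ with probability at least $0.9$, on all finite MDPs of horizon $H$, needs $H^{c\log(1/\epsilon)}$ calls in the worst case.*

The proof is in Appendix C. If Assumption 1 is dropped, the robust value is the CVaR of $R$, which $O((\alpha\epsilon)^{-2})$ independent rollouts estimate. With the assumption, the evaluator must also determine which features produced the variation in returns.

## 5 Conclusions and Future Work

Given a simulator, expert-specified subpopulation shifts can be evaluated over long horizons and in arbitrary state spaces at quasi-polynomial cost. No polynomial bound is possible in general. Our proof gives the exponent 36 on the logarithm, while the lower bound has exponent 2. Narrowing this gap is open, as is robust policy optimization over the same sets.

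**Broader implications.** The guarantee depends on the expert's input and on the accuracy of the simulator. A mechanism that changes substantially at every step may require a very small $\alpha$. Users should check that a subpopulation describes the deployment they expect.

## References

- R. Aumann and S. Hart (1986). Bi-convexity and bi-martingales. *Israel J. Math.* 54.
- C. Beck, A. Jentzen and T. Kruse (2020). Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989.
- D. Burkholder (1984). Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12.
- S. Cetin, Y. Chen and D. Goldberg (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
- Y. Chen and D. Goldberg (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
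- Y. Chow, A. Tamar, S. Mannor and M. Pavone (2015). Risk-sensitive and robust decision-making: a CVaR optimization approach. *NeurIPS*.
- J. Duchi, T. Hashimoto and H. Namkoong (2023). Distributionally robust losses for latent covariate mixtures. *Oper. Res.* 71.
- H. Föllmer and P. Leukert (2000). Efficient hedging: cost versus shortfall risk. *Finance Stoch.* 4.
- N. Garg and J. Könemann (2007). Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.* 37.
- D. Gavinsky, T. Lee, M. Santha and S. Sanyal (2019). A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*.
- M. Haugh and L. Kogan (2004). Pricing American options: a duality approach. *Oper. Res.* 52.
- G. Iyengar (2005). Robust dynamic programming. *Math. Oper. Res.* 30.
- M. Kearns, Y. Mansour and A. Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* 49.
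- P. Klein and S. Subramanian (1997). A randomized parallel algorithm for single-source shortest paths. *J. Algorithms* 25.
- M. Li, Y. Hu, D. Kuhn and Y. Li (2026). Robust Markov decision processes on continuous state spaces. arXiv:2605.28706.
- M. Li, H. Namkoong and S. Xia (2021). Evaluating model performance under worst-case subpopulations. *NeurIPS*.
- S. Mannor, O. Mebel and H. Xu (2012). Lightning does not strike twice: robust MDPs with coupled uncertainty. *ICML*.
- G. Pflug and A. Pichler (2016). Time-consistent decisions and temporal decomposition of coherent risk functionals. *Math. Oper. Res.* 41.
- L. C. G. Rogers (2002). Monte Carlo valuation of American options. *Math. Finance* 12.
- B. Şen, Y. Hu and D. Kuhn (2026). Multistage conditional compositional optimization. arXiv:2604.14075.
- H. Singh, S. Joshi, F. Doshi-Velez and H. Lakkaraju (2022). Towards robust off-policy evaluation via human inputs. *AIES*. arXiv:2209.08682.
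- A. Subbaswamy, R. Adams and S. Saria (2021). Evaluating model robustness and stability to dataset shift. *AISTATS*.
- A. Tamar, S. Mannor and H. Xu (2014). Scaling up robust MDPs using function approximation. *ICML*.
- J. Zhang and P. Jaillet (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

## A Proofs of Propositions 1–3

These proofs apply to any sequence of A-steps and B-steps. Write $G_h$ and $q_h$ for the distribution and quantile functions of $\nu_h$, with $q_h(0-)=0$ and $q_h(1+)=1$.

**Proof of Proposition 1.** Call $(u,r)\in[0,1]^2$ *tight at $h$* if $G_h(r-)\le u\le G_h(r)$. Equivalently, $q_h(u-)\le r\le q_h(u+)$. Start from a tight pair $(\alpha,r_0^*)$ at the empty history.

Before an A-step, write $u=(1-\theta)G_h(r-)+\theta G_h(r)$. Give each successor $h'$ the pair
$$\big((1-\theta)G_{h'}(r-)+\theta G_{h'}(r),\ r\big).$$
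Before a B-step, do the same with quantile functions, keeping $u$ fixed.

This produces a $[0,1]$-valued A-martingale $u^*$ and a $[0,1]$-valued B-martingale $r^*$ that are always tight. At the end, $u_n^*=0$ if $r_n^*<R$, and $u_n^*=1$ if $r_n^*>R$. Hence
$$\mathsf G(u^*,r^*)=0.\tag{2}$$

Put $F(\alpha)=\alpha\mathcal R_\alpha$ and $F(0)=0$. By (1) and (2), $u^*$ is optimal, and $F(\alpha')\ge F(\alpha)+r_0^*(\alpha'-\alpha)$ for every $\alpha'$. Thus $q(\alpha)$ is a subgradient of $F$ at each $\alpha$. Integration gives the formula. ∎

**Proof of Proposition 2.** Let $d_h=\int|G_h-\widehat G_h|=\int|q_h-\widehat q_h|$. Use the first expression before an A-step and the second before a B-step. The averaged functions take values in $[0,1]$, so
$$d_h\le\mathbb E[d_{h'}\mid h]+\mathrm{TV}\big(P(\cdot\mid h),\widehat P(\cdot\mid h)\big).$$
Iterate this bound and apply Proposition 1. ∎

**Remark 1 (Sampled trees).** Give every node $K$ independently sampled children, and let $\widehat P$ be uniform on this tree. At each node, $d_h$ is at most the average of the children's distances plus a sampling error. That error has expectation at most $1/(2\sqrt K)$. Hence $\alpha\,\mathbb E|\mathcal R_\alpha-\widehat{\mathcal R}_\alpha|\le H/\sqrt K$.

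**Proof of Proposition 3.** Every feasible $u$ satisfies $\mathbb E[u_nR]=\mathbb E[u_n(\mathbb ER+\Pi R)]$. Minimizing over all $[0,1]$-valued variables of mean $\alpha$ gives $\mathcal C_\alpha\le\mathcal R_\alpha$.

For $\alpha=1/2$, equations (1) and (2) give $\Delta=\mathbb E|R-r_n^*|$. Also $\Pi R=\Pi(R-r_n^*)$ and $|R-r_n^*|\le1$. Burkholder (1984) proved that a martingale transform with predictable multipliers in $[-1,1]$ has $L^p$ operator norm at most $1/(p-1)$, for $1<p\le2$. Therefore
$$\mathbb ER-\mathcal C_{1/2}\le\|\Pi R\|_1\le\frac{\Delta^{1/p}}{p-1}.$$
If $\Delta=0$, this vanishes. Otherwise take $1/(p-1)=\ln(e/\Delta)$. ∎

## B Proof of Theorem 1 – quasi-polynomial evaluation

### B.1 Reduction to a binary tree

Let $K$ be the least power of two with $H/\sqrt K\le\alpha\epsilon/40$. By Remark 1 and Markov's inequality, the sampled tree has robust value within $\epsilon/2$ of $\mathcal R_\alpha$ with probability at least $0.95$.

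Split each draw into $\log_2K$ fair bits of the same type, A or B. This leaves the recursion for $\nu$ unchanged. We now have a complete binary tree of depth $n=2H\log_2K$.

**Notation.** Let $T$ be the least power of two exceeding $n$, $4/(\alpha\epsilon)$ and a large absolute constant. Put
$$L=\log_2T,\qquad \zeta=T^{-3}.$$
"Polynomial" means $T^{O(1)}$, with an absolute exponent.

A node $v$ has children $v0$ and $v1$. It is an *A-node* if the step leaving it is an A-step. We write $v\preceq w$ when $w$ lies in the subtree of $v$, and $\mathbb E_v$ for the average over paths from $v$. A stopping time is identified with the node where it stops. Sums over nodes inside an expectation run along the random path.

A *table* stores polynomially many numbers at each node. The initial table holds $R$ at the leaves. A *round* creates a new table. Its entries at $w$ are computed in polynomial time from:

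- earlier entries at the nodes $v\preceq w$ and at their children;
- estimates of $\mathbb E_wg$, for earlier leaf entries $g$ of polynomial magnitude.

We may prescribe any inverse-polynomial accuracy for the estimates. Their errors are otherwise arbitrary. A martingale is stored through its increments $\pm h_v$, so it is an exact martingale despite these errors.

**Lemma 1.** *After $D=L^{O(1)}$ rounds, the root entries can be evaluated with $T^{O(D)}$ calls and operations. All estimates are accurate with probability at least $0.99$.*

*Proof.* Generate nodes and entries on demand, recording each so that it is generated only once. Estimate each average from polynomially many fresh random leaves. Imagine doing this at all of the fewer than $2^{n+1}$ nodes. Hoeffding's inequality and a union bound show that all estimates are accurate with the stated probability. Each entry requests polynomially many earlier entries, which gives the cost. ∎

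It remains to approximate $\min_u\mathbb E[u_nR]$ to within $2/T$ in $L^{O(1)}$ rounds. Lemmas 2–5 also hold with A and B exchanged.

### B.2 Plans

Let the *grid* consist of the multiples of $\zeta^3$. Fix payoff functions $f_w:[-2,2]\to[-1/\zeta,1/\zeta]$ that are concave and piecewise linear, with breakpoints on the grid.

A *plan from $(v,x)$* assigns numbers $a_w\ge0$ and $|z_w|\le2a_w$ to the nodes $w\succeq v$. Along every path we require
$$\sum_wa_w=1,\qquad\sum_wz_w=N_n,$$
where $N$ is an A-martingale with $N_v=x$, stored with the plan. One may think of mass $a_w$ as stopping at node $w$ in position $z_w/a_w$. The *value* of the plan is
$$\mathbb E_v\sum_wa_wf_w(z_w/a_w),$$
where terms of zero mass are omitted.

A convex combination of plans from the same node is a plan. We can also *continue* a plan by replacing the mass at each $w$ with $a_w$ times a plan from $(w,z_w/a_w)$. The result is again a plan, since we add only A-martingale increments. By concavity, merging masses at a node does not decrease the value. Both operations take one round.

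A family $V=(V_w)$ of concave functions, with breakpoints on the grid, is *attained* if $V\ge f$ and the tables hold a plan of value at least $V_w(x)$ from every node $w$ and grid point $x$. Convex combinations then give such a plan for every $x\in[-2,2]$. The family $V=f$ is attained by stopping immediately.

**Remark 2 (Rounding).** An attained $V_w$ is bounded by $1/\zeta$ in absolute value. By concavity, it is $8/\zeta$-Lipschitz on $[-7/4,7/4]$. Rounding a position there to the grid changes its value by $O(\zeta^2)$.

### B.3 Improvement within an interval

**Lemma 2.** *Let $V$ be attained and $L^{-O(1)}\le\eta\le1$. In $O(\eta^{-5})$ rounds, we can compute an attained $V'\ge V$ with the following properties.*

*(a) If $v$ is an A-node and $x\pm h\in[-3/2,3/2]$, then*
$$V'_v(x)\ge\tfrac12V_{v0}(x+h)+\tfrac12V_{v1}(x-h)-\eta\zeta.$$

*(b) Let $x$ be an A-martingale below $v$, and let $\tau$ be a stopping time. Let $b\ge\zeta^2$ and $\zeta\le M\le16/\zeta$, and suppose $I=[x_v-3b,x_v+3b]\subseteq[-7/4,7/4]$. If $|x_w-x_v|\le b$ and $\min_IV_w\ge-M$ whenever $v\preceq w\preceq\tau$, then*
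$$V'_v(x_v)\ge\mathbb E_v\min\{V_\tau(x_\tau),M\}-\eta M.$$

*Proof.* We construct polynomially many plans from each node, and continue each with the plans attaining $V$. We estimate their values and subtract the estimation tolerance. Then $V'_v$ is the least concave majorant of $V_v$ and these certified values.

For (a), include every one-step move between grid points and use Remark 2.

For (b), treat all nodes $v$, all grid values of $x_v$ and $b$, and all relevant powers of two $M$ in parallel. By Remark 2, it suffices to handle such parameters, using the interval of radius $2b$ and a constant-factor smaller $\eta$. Rescale by setting
$$g_w(y)=\min\{V_w(x_v+by)/M,\ 1\},\qquad |y|\le2.$$
Call $w$ *safe* if $g_w\ge-1$. Skip the construction if $v$ is unsafe. Otherwise, let $\sigma$ be the first node that is a leaf or has an unsafe child.

Up to $\sigma$, each $g_w$ takes values in $[-1,1]$ and is 2-Lipschitz on $[-1,1]$. In the new coordinates, the martingale $x$ starts at zero, stays in $[-1,1]$, and has $\tau\preceq\sigma$. Put $\gamma^*=\mathbb E g_\tau(x_\tau)$. All expectations and norms in this proof refer to the subtree of $v$. For a small $\beta$, we find a plan with $g$-value at least $\gamma^*-O(\beta)$.

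*Step 1: a nearly feasible plan.* We maintain a pair of leaf functions $\lambda_j=(p,y)$, starting from $\lambda_1=0$. Write $p_w=\mathbb E_wp$ and $y_w=\mathbb E_wy$. On each complete path, choose $w_j\preceq\sigma$ and $X_j\in[-1,1]$ to maximize
$$g_w(X)-p_w-y_wX$$
to within $\beta$. This choice may depend on the whole path. Define
$$a_w^j=\mathbb P_w(w_j=w),\qquad z_w^j=\mathbb E_w[X_j\mathbf 1\{w_j=w\}],$$
$$d_j=\Big(\sum_wa_w^j-1,\ (\mathrm{Id}-\Pi)\sum_wz_w^j\Big),\qquad\lambda_{j+1}=\lambda_j+\beta d_j.$$

For any leaf function $k$, with $k_w=\mathbb E_wk$,
$$\mathbb E\Big[k\sum_wa^j_w\Big]=\mathbb E k_{w_j},\qquad\mathbb E\Big[k\sum_wz^j_w\Big]=\mathbb E[k_{w_j}X_j].$$
By Doob's $L^2$ inequality, both sums have $L^2$ norm at most 2. The first has mean one, so $\|d_j\|^2\le8$.

Since $\Pi y=0$, we have $\mathbb E[y_\tau x_\tau]=0$. Also $\mathbb Ep_\tau=\mathbb Ep$. Comparing $(w_j,X_j)$ with $(\tau,x_\tau)$ therefore gives
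$$\langle\lambda_j,d_j\rangle\le\gamma_j-\gamma^*+\beta,\qquad\text{where }\gamma_j=\mathbb Eg_{w_j}(X_j).$$
Run $J=\lceil5\beta^{-5}\rceil$ iterations, and denote averages over them by bars. Expanding $\|\lambda_{j+1}\|^2$ and summing yields
$$(\beta J)^2\|\bar d\|^2=\|\lambda_{J+1}\|^2\le2\beta J(\bar\gamma-\gamma^*+5\beta).$$
For $\beta\le1/10$, it follows that $\bar\gamma\ge\gamma^*-5\beta$ and $\|\bar d\|\le\beta^2$. By Jensen's inequality, the averaged masses have $g$-value at least $\bar\gamma$.

The exact $\lambda_j$ is defined from the choices actually made. It is obtained from them by a bounded number of averaging stages and linear operations with polynomial coefficients. So $O(1)$ rounds per iteration suffice, and estimation errors do not compound.

Finally, estimate the averaged masses and the increments of $\Pi\sum_w\bar z_w$. After clipping, we have stored numbers $a_w\ge|z_w|$, supported up to $\sigma$, and an exact A-martingale $N$ starting at zero. They satisfy
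$$\mathbb E\sum_wa_wg_w(z_w/a_w)\ge\gamma^*-6\beta,\qquad\mathbb E\delta\le3\beta^2,$$
where $\delta=|\sum_wa_w-1|+|\sum_wz_w-N_n|$.

*Step 2: exact feasibility.* We reserve mass $\beta$ to absorb the error. Set
$$\Theta_w=1-(1-\beta)\sum_{w'\prec w}a_{w'},\qquad Z_w=(1-\beta)\Big(N_w-\sum_{w'\prec w}z_{w'}\Big).$$
Let $\sigma'$ be the first node that equals $\sigma$ or has a child with $|Z|>2\Theta$. Before $\sigma'$, use $(1-\beta)(a_w,z_w)$. At $\sigma'$, use $(\Theta_{\sigma'},Z_{\sigma'})$, and use zero afterwards. This is a plan, and its martingale is $(1-\beta)N$ stopped at $\sigma'$.

Let $\delta_w=\mathbb E_w\delta$. Let $(a_w^+,z_w^+)$ be the conditional expectation at $w$ of $\sum_{w'\succeq w}(a_{w'},z_{w'})$. Then $|z_w^+|\le a_w^+\le1+\delta_w$, and
$$|\Theta_w-\beta-(1-\beta)a_w^+|+|Z_w-(1-\beta)z_w^+|\le\delta_w.\tag{3}$$
In particular, $2\Theta_w-|Z_w|\ge2\beta-2\delta_w$.

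A nonnegative martingale on our tree at most doubles in one step. So if $\delta_{\sigma'}\le\beta/2$, then $\sigma'=\sigma$. In that case, (3) shows that $(\Theta_\sigma,Z_\sigma)$ equals $(1-\beta)(a_\sigma,z_\sigma)$ plus a mass of at most $2\beta$ positioned in $[-2,2]$. By concavity, the extra mass costs at most $2\beta$.

The event $\delta_{\sigma'}>\beta/2$ has probability at most $6\beta$. On it, the conditional loss is at most $\Theta_{\sigma'}+a_{\sigma'}^+\le2+\delta_{\sigma'}$. Scaling by $1-\beta$ loses another $O(\beta)$.

The plan thus has $g$-value at least $\gamma^*-O(\beta)$. Take $\beta$ to be a small constant times $\eta$. ∎

### B.4 Corrections of constant sign

The next lemma has an error proportional to the size of the competing martingale's payoffs, which may be very small.

**Lemma 3.** *In $O(L^{31})$ rounds, we can compute an attained $V$ with the following property. Let $x$ be an A-martingale below $v$ that has constant sign and satisfies $\zeta\le|x|\le1$ up to a stopping time $\tau$. Let $Y$ and $\Gamma$ be determined at $\tau$, with $|Y|\le\Gamma$ and $\zeta\le\Gamma\le1/\zeta$. Suppose*
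$$f_\tau(x_\tau)\ge Y,\qquad f_\tau(\xi x_\tau)\ge-\Gamma\quad\text{for all }|\xi-1|\le\tfrac12.$$
*Then $V_v(x_v)\ge\mathbb E_v[Y-\Gamma/10]$.*

*Proof.* We start from $V=f$ and apply Lemma 2 repeatedly. The martingale $x$ enters only the analysis. By symmetry, assume it is positive. Put $J=6L$ and $\theta=1/(4J+4)$.

**Claim.** *There are $m=O(L^5)$ and $\eta=1/(320m)$ for which the following holds. Up to $\tau$, let $x$ be an A-martingale in $[\zeta/2,3/2]$. Let $Y_w$ and $M_w$ be martingales with $|Y_w|\le M_w$ and $\zeta\le M_w\le2/\zeta$. Suppose the current $V$ satisfies $V_\tau(x_\tau)\ge Y_\tau$ and*
$$V_w(x')\ge-2M_w\quad\text{whenever }w\preceq\tau\text{ and }|x'/x_w-1|\le\theta.\tag{4}$$
*Then, after $m$ more applications of Lemma 2, $V_w(x_w)\ge Y_w-M_w/20$ for every $w\preceq\tau$.*

To prove the claim, put $\vartheta=\theta/20$. Call $w\prec\tau$ *fast* if the increment of $x$ leaving $w$ exceeds $\vartheta x_w$ in absolute value. Both children give the same absolute increment, so this is determined at $w$.

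An *episode* from a fast node lasts one step. An episode from any other $w\prec\tau$ ends at the first later node $w'$ where one of the following holds:

- $w'$ is fast, or $w'=\tau$;
- $|x_{w'}/x_w-1|>\vartheta$;
- $M_{w'}>2M_w$.

Throughout an episode of the second kind, including its endpoint, we have $|x_{w'}-x_w|\le3\vartheta x_w$ and $M_{w'}\le4M_w$. By (4), Lemma 2(b) applies with $b=3\vartheta x_w$ and $M=8M_w$. Lemma 2(a) applies to episodes of the first kind. Condition (4) persists because $V$ only increases.

Let $d_w=(Y_w-V_w(x_w))_+$ be the deficit, and let $d'_w$ be the deficit after one application. If $w'$ ends the episode from $w$, then
$$d'_w\le\mathbb E_wd_{w'}+8\eta M_w.$$
The deficit is zero at $\tau$ and at most $6/\zeta$ everywhere. After $m$ applications, it is therefore at most
$$8\eta mM_w+(6/\zeta)\,\mathbb P_w(\text{more than }m\text{ episodes precede }\tau).\tag{5}$$

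We now count episodes. Let $\kappa_i$ be the ratio of the final to the initial value of $x$ in episode $i$. Each ratio has conditional mean one, so
$$\mathbb E_w\sum_i(\kappa_i-1-\ln\kappa_i)=\mathbb E_w\ln(x_w/x_\tau)=O(L).$$
All summands are nonnegative, and those with $|\kappa_i-1|>\vartheta$ are at least $\vartheta^2/4$. The expected number of such episodes is thus $O(L^3)$.

Every other episode is the last one, is followed by a fast episode, or doubles $M$. At most $O(L)$ consecutive episodes can double $M$. So the expected total is at most some $m_0=O(L^4)$, from any starting node.

By repeated use of Markov's inequality, more than $2km_0$ episodes occur with probability at most $2^{-k}$. Take $m=2km_0$, with $k$ a sufficiently large multiple of $L$. Each term of (5) is then at most $M_w/40$, which proves the claim.

It remains to establish (4) at the scale of $\Gamma$. Put $\Gamma_w=\mathbb E_w\Gamma$ and $M^j_w=\Gamma_w+2^{-j}/\zeta$. We show that, for $j\le J$, after $jm$ applications,
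$$V_w(\xi x_w)\ge-2M_w^j\quad\text{for }w\preceq\tau\text{ and }|\xi-1|\le\tfrac12-2j\theta.\tag{6}$$
For $j=0$, this follows from $f\ge-1/\zeta$.

For the inductive step, take $|\xi-1|\le\frac12-2(j+1)\theta$. Apply the claim to the martingales $\xi x$, $-\Gamma_w$ and $M^j_w$. Hypothesis (4) follows from (6). We obtain
$$V_w(\xi x_w)\ge-\Gamma_w-M_w^j/20\ge-2M_w^{j+1}.$$

At $j=J$, inequality (6) holds for $|\xi-1|\le2\theta$, and $M^J_w=\Gamma_w+\zeta\le2\Gamma_w$. Apply the claim once more, to $x$, $\mathbb E_wY$ and $M^J_w$. This gives the lemma. We used $O(L^6)$ applications of Lemma 2, each taking $O(L^{25})$ rounds. ∎

### B.5 General corrections

**Lemma 4.** *Give each leaf a concave, 1-Lipschitz function $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$, computable from the tables. In $O(L^{32})$ rounds, we can compute an A-martingale $x$ starting at zero with $\mathbb E\psi(x_n)\ge0$ and the following property. For every A-martingale $x^*$ starting at zero with $|x^*|\le1$,*
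$$\tfrac12\mathbb E\psi(x_n^*)-\tfrac1{10}\mathbb E|\psi(x_n^*)|\le O(L^2)\,\mathbb E\psi(x_n)+O(Ln\zeta).$$

*Proof.* Replace $\psi$ by its grid interpolant. This lowers it by at most $\zeta^3$, which the error term absorbs. Give each internal node a price $\rho_w=\zeta$. We run $3L+2$ phases. Each phase at most doubles each price, so prices never exceed 4.

*One phase.* For each A-node $v$ and each $w\succ v$, put $c_w^v=\sum_{v\preceq w'\prec w}\rho_{w'}$ and
$$f_w^v(x)=\begin{cases}\psi_w(x)-c_w^v&\text{if }w\text{ is a leaf},\\-|x|-c_w^v&\text{otherwise}.\end{cases}$$
Apply Lemma 3 to these payoffs to obtain $V^v$. This can be done for all $v$ in parallel, since each node has at most $n$ ancestors.

Call $v$ *profitable* if $\max_h[V_{v0}^v(h)+V_{v1}^v(-h)]>0$. A profitable node has a plan $(a^v,z^v,N^v)$ from $(v,0)$ with positive value and $a^v_v=0$. Since $\psi\le2$ on $[-2,2]$, it must have $\rho_v<2$.

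Let $k_w^v=1-\sum_{v\preceq w'\preceq w}a_{w'}^v$ be the mass of this plan that continues past $w$. From the root downwards, define
$$\mu_v=1-\sum_{v'\prec v}\mu_{v'}k_v^{v'}$$
at profitable nodes, and $\mu_v=0$ elsewhere. By induction, $\mu_v\ge0$, and the load $o_w=\sum_{v\preceq w}\mu_vk_w^v$ lies in $[0,1]$. The load equals one at profitable nodes.

The phase produces the A-martingale $x=\sum_v\mu_vN^v$, where $N^v$ is zero outside the subtree of $v$. At a leaf $\ell$, the sum $\sum_v\mu_va_\ell^v$ is the load of the parent, so it is at most one. Concavity, $\psi(0)=0$ and the Lipschitz bound give
$$\psi(x_\ell)\ge\sum_v\mu_v\Big(a_\ell^v\,\psi(z_\ell^v/a_\ell^v)-\sum_{w\prec\ell}|z_w^v|\Big).$$
Each plan has positive value after paying $\sum_wa_w^vc_w^v=\sum_w\rho_wk_w^v$. Therefore
$$\mathbb E\psi(x_n)\ge\mathbb E\sum_w\rho_wo_w.$$
End the phase by replacing $\rho_w$ with $\rho_w(1+o_w)$.

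*The output.* Let $x$ now be the average of the martingales from all phases, and let $\rho^{\mathrm f}$ be the final prices. By concavity and telescoping,
$$(3L+2)\,\mathbb E\psi(x_n)\ge\mathbb E\sum_w\rho_w^{\mathrm f}-n\zeta\ge0.\tag{7}$$
Moreover, every A-node is unprofitable in some phase. Otherwise, its price would reach 2 at the start of the last phase.

*Splitting $x^*$.* We decompose $x^*$ into A-martingales $x^v$, where the piece $x^v$ is born at $v$. Consider an A-node $v$ at which $x^*$ has value $y$ and increments $\pm h$.

- If $|h|\le|y|$, change all existing pieces in proportion to $x^*$.
- If $|h|>|y|$, double the existing pieces at the child where $|x^*|$ is larger, and set them to zero at the other child. Start a new piece $x^v$ with increments $\pm(|h|-|y|)$, signed to agree with $x^*$.

When $y=0$, all existing pieces are already zero. At every node, the nonzero pieces share the sign of $x^*$. Hence $x_n^v=\omega^vx_n^*$ for weights $\omega^v\ge0$ that sum to one when $x_n^*\ne0$. Set all weights to zero when $x_n^*=0$.

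Let $\tau^v$ be the first node after $v$ at which $x^v$ vanishes, or the leaf if it never vanishes. Let $n_w$ count the pieces with $v\preceq w\prec\tau^v$. Each birth removes all older pieces with conditional probability $1/2$. If $n_w\ge6L+2$, some piece has survived $6L$ births. The probability that this happens anywhere on the path is at most $n2^{-6L}$. Thus
$$\mathbb E\sum_w\rho_w^{\mathrm f}n_w\le7L\,\mathbb E\sum_w\rho_w^{\mathrm f}+4\zeta.\tag{8}$$

*Comparison.* For each birth node $v$, take a phase in which $v$ is unprofitable. At each child of $v$, apply Lemma 3 to $x^v/2\pm\zeta$, using the sign of the piece at that child. Take the stopping time $\tau^v$ and
$$Y=\tfrac12\omega^v\psi(x_n^*)-c_{\tau^v}^v-\zeta,\qquad\Gamma=\omega^v|\psi(x_n^*)|+c_{\tau^v}^v+2\zeta.$$
These are determined at $\tau^v$, because $\omega^v=0$ if the piece vanishes. The payoff hypotheses follow from the Lipschitz bound and from $\psi(\lambda y)\ge\lambda\psi(y)$ for $0\le\lambda\le1$.

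The starting positions at the two children are opposite. Since $v$ is unprofitable, we conclude that $\mathbb E_v[Y-\Gamma/10]\le0$. Sum over births and use the fact that prices only rise:
$$\tfrac12\mathbb E\psi(x_n^*)-\tfrac1{10}\mathbb E|\psi(x_n^*)|\le\tfrac{11}{10}\,\mathbb E\sum_w\rho_w^{\mathrm f}n_w+2n\zeta.$$
Now apply (8) and (7). ∎

### B.6 Closing the duality gap

Let $\chi$ denote clipping to $[0,1]$, and put $\operatorname{dist}(y)=|y-\chi(y)|$.

**Lemma 5.** *Let $y$ be an A-martingale with $y_0\in[0,1]$. In one round, we can compute a $[0,1]$-valued A-martingale $u$ with $u_0=y_0$ and $\mathbb E|u_n-\chi(y_n)|\le\mathbb E\operatorname{dist}(y_n)$.*

*Proof.* Work from the root downwards. At an A-node $w$, move the two numbers $\chi(y_{w0})$ and $\chi(y_{w1})$ both towards 0, or both towards 1, until their mean is $u_w$. Use them as the values of $u$ at the children.

The two errors have the same sign. So the expected absolute error grows by at most the absolute conditional drift of $\chi(y)$. Now $\chi(y)=y+(-y)_+-(y-1)_+$, and both positive parts are submartingales. That drift is therefore at most the drift of their sum, which is $\operatorname{dist}(y)$. Summing over steps proves the bound. ∎

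**Proof of Theorem 1.** Let $(u,r)$ be the current $[0,1]$-valued pair, with $u_0=\alpha$ and gap $\mathsf G$. Define
$$\psi_1(x)=\phi(u_n,r_n)-\phi(\chi(u_n+x),r_n)-\operatorname{dist}(u_n+x).$$
This function is concave and 1-Lipschitz, and it vanishes at zero. Apply Lemma 4 to obtain $x$, and then apply Lemma 5 to $u+x$. The new A-martingale lowers the gap by at least $\mathbb E\psi_1(x_n)$.

Define $\psi_2$ in the same way for the second argument of $\phi$, and improve $r$ with A and B exchanged. By (1), the two decreases add.

We run this iteration from $u\equiv\alpha$ and $r\equiv r_0$, in parallel for all multiples $r_0$ of $\zeta$ in $[0,1]$. Let $(u^*,r^*)$ satisfy (2) on the binary tree, and consider a run with $|r_0-r_0^*|\le\zeta$. A convex combination $r^\circ$ of $r^*$ with the constant 0 or 1 starts at $r_0$ and satisfies $\mathbb E|r_n^\circ-r_n^*|\le\zeta$. Hence $\mathsf G^*:=\mathsf G(u^*,r^\circ)\le\zeta$.

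Use $u^*-u$ and $r^\circ-r$ as the competing martingales in Lemma 4. By (1), $\mathsf G(u^*,r)+\mathsf G(u,r^\circ)=\mathsf G+\mathsf G^*$. Since $\phi\ge0$, we obtain
$$\mathbb E\psi_1(u_n^*-u_n)+\mathbb E\psi_2(r_n^\circ-r_n)=\mathsf G-\mathsf G^*,$$
$$\mathbb E|\psi_1(u_n^*-u_n)|+\mathbb E|\psi_2(r_n^\circ-r_n)|\le3\mathsf G+\mathsf G^*.$$
So the gap never increases, and each iteration lowers it by at least
$$\frac{\mathsf G/5-O(Ln\zeta)}{O(L^2)}.$$
The initial gap is at most one. After $O(L^3)$ iterations, it is $O(Ln\zeta)\le1/T$.

Every run has a feasible $u$, and at least one is within $1/T$ of optimal. Estimate each $\mathbb E[u_nR]$ to within $1/T$, take the minimum, and divide by $\alpha$. The error on the sampled tree is at most $2/(\alpha T)\le\epsilon/2$.

We used $O(L^{35})$ rounds. By Lemma 1, the cost is $\exp(O(L^{36}))$, where $L=O(\log(2H/\alpha\epsilon))$. The total failure probability is at most $0.06$. ∎

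## C Proof of Theorem 2 – lower bound

**Construction.** Fix integers $q,D\ge1$. A *block of type $b\in\{0,1\}$* starts with $q^4$ time steps, each contributing a hidden fair sign. The sign is carried by the A-draw if $b=1$, and by the B-draw if $b=0$. Let $S$ be the sum of the signs.

One more time step has a B-draw carrying a hidden $U$, uniform on $\{1,\dots,q^2\}/q^2$. The *label* of the path through the block is
$$\mathbf 1\{U\le\chi(2S/q^2)\}.$$

An instance of level $j$ and type $b$ is a block of type $b$, followed by an instance of level $j-1$ whose type is the label. At level zero, type $b$ gives return $1-b$.

Put $\beta=11^{-D}$. The full process begins with an A-draw. With probability $(1-\beta)/2$, it leads to return zero. Otherwise it enters an instance of level $D$ and unknown type $b$. The horizon is $D(q^4+1)+1$, and we pad with idle steps.

To hide the variables, give each draw within a block $K$ equally likely outcomes. At each node, assign the hidden values to these outcomes in exact proportions, using an independent random permutation. Let $s^2$ record the history of outcomes. This defines a random finite MDP with one action.

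For a fixed number of calls, let $K\to\infty$. The transcript converges in total variation to that of a model in which each call creates a new child with fresh hidden variables. It suffices to prove the bound in this model, where only observed returns carry information about $b$.

**Robust values.** We have $\mathbb ES^2=q^4$ and $\mathbb ES^4\le3q^8$. By the Paley–Zygmund inequality and symmetry, $\mathbb P(S\ge q^2/2)\ge3/32>1/11$.

Suppose $b=1$. Send mass $\beta$ into the level-$D$ instance, and condition on $S\ge q^2/2$ in every block. All labels are then one, and only A-conditionals have changed. The likelihood ratio is at most 2 on both initial branches. Thus $\mathcal R_{1/2}=0$.

Suppose $b=0$. Every $Q\in\mathcal U_{1/2}$ sends mass at least $\beta$ into the level-$D$ instance. In a block of type zero, the signs remain independent and fair under $Q$. The label is therefore zero with probability at least $1/2$. Thus $\mathcal R_{1/2}\ge22^{-D}$.

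**Simulating a block.** We generate hidden variables only when they are needed. Observing a return *requests* the label of a path through its last block. A block may in turn request its own type from the block above it.

Process the distinct requests to a block in order. Give each newly requested B-edge a fresh sign. If the A-edge of the same time step is also new, give it that same sign. The A-signs are independent and fair, and so are the B-signs. Their path sums $S^1$ and $S^0$ therefore have the correct laws, jointly across requests, for types one and zero respectively.

The two signs of a time step can differ only if a new B-edge followed an old A-edge. Each request creates at most one such time step. At the $i$-th request, we thus have $|S^1-S^0|\le2i$. Using a common fresh $U$, the two labels differ with conditional probability at most $4i/q^2$.

The block answers with the common label until the labels first differ or it receives its $q$-th request. At that point it requests its type, and it uses the corresponding label from then on. Its answers have exactly the correct distribution.

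Over all blocks of one level, the expected number of requests sent upwards is at most $4/q+1/q=5/q$ times the expected number received. If the algorithm makes $N$ calls, the top block therefore consults $b$ with probability at most $N(5/q)^D$. Unless it does so, the transcripts for $b=0$ and $b=1$ coincide.

**Parameters.** Let $D$ be the largest integer with $22^{-D}>2\epsilon$, and let $q=\lfloor(H/3D)^{1/4}\rfloor$. The construction then fits within horizon $H$. An estimator as in the theorem identifies $b$ with probability at least $0.9$, so
$$N\ge0.8\,(q/5)^D.$$
For a sufficiently small $c$, the hypotheses give $q/5\ge H^{1/9}$ and $D=\Omega(\log(1/\epsilon))$. Hence $N\ge H^{c\log(1/\epsilon)}$. ∎
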